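\documentclass[onecolumn,journal,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\title{When Are Entangled Polynomial Codes Optimal?\\ A Separation Theorem for Linear Coding of Random Multilinear Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entangled polynomial codes decompose a $d$-linear task into $R$ worker-sized products and then protect these products as if they were unrelated. Their recovery threshold is about $dR$, while the general lower bound is only $R$. We close this gap asymptotically for random tasks, among linear codes that encode each input separately over a large finite field. Let the inputs and the output have dimension $n$, and let the task have a uniformly random decomposition of length $R$, where $R\to\infty$ and $R=o(n^d)$. With high probability, every such code that tolerates $\Omega(R)$ stragglers has recovery threshold at least $(d-o(1))R$. This holds for every worker function of fixed size that satisfies a semistability condition, including products of matrix blocks. It also gives asymptotically tight converses for secure computation, for private bilinear computation, and for batches of size $L$ with $L^{d+1}R=o(n^d)$. For workers that multiply scalars, we also locate the limits of the two-step design. When $d=2$, the factor of $2$ sets in when the number of stragglers has order $R/n$. For a uniformly random $d$-linear map, whose rank has order $n^d$, a different code is better by a constant factor. The results concern random tasks, and do not determine the optimal threshold of matrix multiplication itself.
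\end{abstract}

\section{Introduction}

Coded computing protects a distributed computation against stragglers and curious workers by giving the workers coded inputs \cite{lee,poly,matdot,lcc}. Each worker applies a fixed function to what it receives, and a master decodes from the results that arrive first. The number of results that always suffices is called the recovery threshold.

The general-purpose design for bilinear tasks is the entangled polynomial code of Yu, Maddah-Ali, and Avestimehr \cite{ent}. Yu and Avestimehr \cite{source} extended it to secure, private, and batch computation. It has two steps. The first uses a tensor decomposition to reduce the task to $R$ products, and the second protects these products by Lagrange encoding. The resulting threshold is $2R-1$, or $d(R-1)+1$ for a $d$-linear task. Later works adapted this design to private requests with colluding workers \cite{zhuli} and to tensors over small fields \cite{rook,soto}. If the decomposition is a shortest one, every linear code needs at least $R$ workers. So the optimum is known up to a factor of $d$, and \cite{source} ends by asking for optimal codes for general computation.

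Behind this gap is a separation question: \emph{is anything lost by designing the algorithm first and the code second?} There is reason to expect a loss. If the inputs and the output have dimension $n\ll R$, the $R$ products have strongly dependent inputs, and the master needs only $n$ combinations of them. Lagrange encoding uses neither fact. The known tight converses do not exclude codes that use them. Those for outer products \cite{poly}, for matrix--vector products and convolution \cite{ent}, and for batch evaluation \cite{ent,lcc}, like the product Singleton bound \cite{singleton}, count input or output dimensions and so give only $O(n)$. To our knowledge, no lower bound exceeding $R$ by a constant factor was known for any task with $R\gg n$.

We answer the separation question for tasks with a random decomposition.\footnote{The term ``separation theorem'' also appears in \cite{alloy}, for an achievability result on matrix multiplication with random faults.} For $R\to\infty$ with $R=o(n^d)$, large fields, and $\Omega(R)$ stragglers, the two-step design is asymptotically optimal among linear codes with separate encoders. Every task can be computed with $n^d$ scalar products, so this range includes every order of growth of $R$ below the maximum. The workers may compute any fixed \emph{balanced} function, such as a product of $d$ matrices, and the code may mix the entries within a block. The converse extends to the secure, private, and batch settings of \cite{source}, with a limit on the batch size. For workers that multiply scalars, we also show that separation fails in two cases: for bilinear tasks with $o(R/n)$ stragglers, and for uniformly random maps.

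The main step of the proof is a lifting argument. If a noticeable fraction of the tasks had short codes, then one column of a random task, together with the matching column of its code, would behave like a codeword of a short code for $R$ \emph{unrelated} products. We then prove a converse for such approximate codes. Several of the tools are borrowed. Conditioning on a few samples to remove correlations comes from \cite{montanari,rt}, and describing an object by a small ``fingerprint'' comes from \cite{kw}. Conditional resampling is used as in \cite{bns,zy}, concentration as in the blowing-up lemma \cite{agk}, and the final entropy count is that of multilevel diversity coding \cite{pet,smdc}.

\section{Overview of Linear Codes for Multilinear Computation}\label{sec:pre}

Throughout, $\bF=\bF_q$, $d\geq 2$, and entropies are taken to base $q$. Each worker evaluates a $d$-linear \emph{worker function}
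\[
f:V_1\times\cdots\times V_d\to V_0,\qquad V_j=\bF^{k_j},\quad 1\leq k_j\leq k .
\]
For lists $x_j\in V_j^{N}$ of any common length $N$, we write $F(x_1,\dots,x_d)\in V_0^{N}$ for the list obtained by applying $f$ in each position. The \emph{weight} of a list is its number of nonzero positions. The \emph{task} is a $d$-linear map $g:(\bF^n)^d\to\bF^n$ with inputs $A_1,\dots,A_d$.

A \emph{linear code} with $N$ workers encodes each input separately as
\[
\tilde A_j=E_jA_j+Z_j\in V_j^N .
\]
Here $E_j$ is any linear map, and the keys $Z_j$ are independent and uniform on subspaces $\cZ_j\subseteq V_j^N$, which may be zero. Worker $i$ returns position $i$ of $F(\tilde A_1,\dots,\tilde A_d)$. The code \emph{tolerates $S$ stragglers} if, for every set of at most $S$ workers, some linear map takes the results of the other workers to $g(A_1,\dots,A_d)$, for all inputs and keys. It then achieves recovery threshold $N-S$.

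The code is \emph{$(T_1,\dots,T_d)$-secure} if, for each $j$, any $T_j$ positions of $\tilde A_j$ are independent of a uniformly random $A_j$. Equivalently,
\begin{align}\label{eq:sec}
(E_jA_j)|_{\cT}\in\cZ_j|_{\cT}\qquad\text{for all $A_j$ and all $|\cT|\leq T_j$.}
\end{align}
The linear codes of \cite{ent,source} combine whole blocks with scalar coefficients, so they correspond to $f(a,b)=ab$. Taking $f$ to be a matrix product also allows coding within blocks.

\subsection{Entangled Polynomial Codes}

A \emph{decomposition of length $R$} is an identity
\begin{align}\label{eq:dec}
g(A_1,\dots,A_d)=G_0\,F(G_1A_1,\dots,G_dA_d),
\end{align}
where $G_j:\bF^n\to V_j^R$ for $j\geq1$ and $G_0:V_0^R\to\bF^n$ are linear. Let $R_f(g)$ be the least possible length. When $f$ multiplies $d$ scalars, this is the tensor rank of $g$.

Given \eqref{eq:dec}, the construction of \cite{ent,lcc,source} interpolates the list $G_jA_j$ at $R$ points by a random polynomial of degree less than $R+T_j$. The workers receive its values at $N$ other points. Their results are values of one polynomial of degree at most $d(R-1)+\sum_jT_j$, from which the master recovers all $R$ products. This gives a $(T_1,\dots,T_d)$-secure code that tolerates $S$ stragglers with
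\begin{align}\label{eq:ach}
N=d(R-1)+1+S+\textstyle\sum_j T_j,\qquad\text{provided that } q\geq N+R .
\end{align}

\subsection{Random Tasks and Balanced Worker Functions}

A \emph{random task of length $R$} is the map \eqref{eq:dec} with $G_0,\dots,G_d$ independent and uniformly random. The code may depend on the task in any way.

Our condition on $f$ is a form of semistability in the sense of invariant theory (compare \cite{derksen}).

\begin{definition}
The function $f$ is \emph{balanced} if the following holds for all bases $\mathcal B_j$ of $V_j$, $j\in[d]$, and all nonnegative weights $w$ on their elements. If $\sum_j w(b_j)\geq1$ whenever $b_j\in\mathcal B_j$ and $f(b_1,\dots,b_d)\neq0$, then
\begin{align}\label{eq:bal}
\sum_{j=1}^d\frac1{k_j}\sum_{b\in\mathcal B_j}w(b)\geq1 .
\end{align}
\end{definition}

\begin{lemma}\label{lem:mat}
The product of $d$ matrices of any compatible sizes is balanced. In particular, so is the product of $d$ scalars.
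\end{lemma}

\begin{proof}
Give entry $(a,a')$ of the $j$th factor the degree $aB^{j-1}-a'B^{j}$, with $B$ so large that the entries of each factor have distinct degrees. The leading entry of a nonzero matrix is its nonzero entry of largest degree. The hypothesis on $w$ is preserved if we subtract from a basis element a multiple of another one of no larger weight. By Gaussian elimination, we may therefore assume that each entry leads exactly one element of $\mathcal B_j$.

For an index sequence $(a_0,\dots,a_d)$, let $b_j$ be the basis element led by $(a_{j-1},a_j)$. All terms in entry $(a_0,a_d)$ of $b_1\cdots b_d$ have total degree $a_0-a_dB^d$, so the only nonzero term is the product of the leading entries. Hence $b_1\cdots b_d\neq0$ and $\sum_jw(b_j)\geq1$. Averaging over all index sequences gives \eqref{eq:bal}.
\end{proof}

\section{Resilient, Secure, Private, Batch Computation of Random Tasks and Main Results}\label{sec:main}

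\subsection{Straggler Mitigation}

\begin{theorem}\label{thm:main}
For every $d\geq2$, $k\geq1$, and $0<\epsilon\leq1$, there is a $\gamma>0$ with the following property. Let $f$ be balanced, and let
\[
q\geq1/\gamma,\qquad 1/\gamma\leq R\leq\gamma n^d .
\]
Then a random task of length $R$ satisfies the following with probability at least $1-q^{-\gamma nR}$. Every linear code with $N$ workers that tolerates $S\geq\epsilon R$ stragglers has
\[
N-S\geq(d-\epsilon)R .
\]
\end{theorem}

\begin{remark}\label{rem:curve}
Fix $d$ and $k$, and let $R\to\infty$ with $R=o(n^d)$. For every $N\geq R$ and $q\geq N+R$, Theorem \ref{thm:main} and \eqref{eq:ach} show that the optimal linear recovery threshold is, with high probability,
\[
(1-o(1))\min\{N,\,dR\}.
\]
For $q\geq(d+2)R$, applying Theorem \ref{thm:main} to the code \eqref{eq:ach} built on a shortest decomposition also gives $R_f(g)=(1-o(1))R$. So the factor of $d$ is the cost of resiliency, and does not come from a wasteful decomposition.
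\end{remark}

\begin{remark}
The product of two $m$-by-$m$ matrices has $n=m^2$ and rank at most $n^{3/2}$. Theorem \ref{thm:main} covers random tasks with the same dimensions and the same length, but not this particular task. It shows that, with $\Omega(R)$ stragglers, an improvement of the factor of $2$ for matrix multiplication must use more than its dimensions and its rank.
\end{remark}

\begin{remark}
Some tasks that are not multilinear are covered too. Let $\sigma$ be a univariate polynomial of degree $d$, in characteristic greater than $d$. Consider the two-layer network $A\mapsto G_0\,\sigma(G_1A)$ of width $R$ with uniformly random weights, where each worker applies $\sigma$ to a linear form in $A$. Take the degree-$d$ part of each decoding identity, polarize it on $d$ disjoint blocks of $\lfloor n/d\rfloor$ input coordinates, and keep $\lfloor n/d\rfloor$ outputs. The result is a linear code for a random task of length $R$. Hence Theorem \ref{thm:main} applies, with $\lfloor n/d\rfloor$ in place of $n$.
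\end{remark}

\subsection{Secure, Private, and Batch Computation}

In the \emph{private} settings of \cite{source}, we have $d=2$, and one or both inputs are selected from lists stored at the workers. A query, which hides the request, tells each worker which linear encoding to apply. The linear decoder may depend on the request and the queries. In the \emph{batch} setting, the master wants $L$ evaluations of $g$ on unrelated inputs.

\begin{theorem}\label{thm:sec}
Under the hypotheses of Theorem \ref{thm:main}, the following hold with probability at least $1-(d+1)q^{-\gamma nR}$.
\begin{itemize}
\item[(a)] Every $(T_1,\dots,T_d)$-secure linear code that tolerates $S\geq\epsilon R$ stragglers has
\begin{align}\label{eq:secbound}
N\geq(d-\epsilon)R+S+\textstyle\sum_jT_j .
\end{align}
\item[(b)] If $f$ is a product of matrices, then \eqref{eq:secbound} holds whenever $\max\{S,T_1,\dots,T_d\}\geq\epsilon R$.
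\item[(c)] If $d=2$, every linear scheme in a private setting that tolerates $S\geq\epsilon R$ stragglers has $N-S\geq(2-\epsilon)R$.
\end{itemize}
The same statements hold for a batch of $L$ evaluations, with $R$ and $n$ replaced by $LR$ and $\lfloor n/L\rfloor$ in the hypotheses and the conclusions.
\end{theorem}

\begin{remark}
The constructions in \cite{source} use only bilinearity. Their thresholds are $2R+T-1$ and $2R+2T-1$ for one-sided and full security, and $2R$ or $2R+1$ for the private settings, with $LR$ in place of $R$ for batches. There they are shown to be optimal up to a factor of $2$. In the range of Theorem \ref{thm:sec}, all of them are asymptotically optimal for random tasks. Part (b) includes secure computation with no stragglers.
\end{remark}

\subsection{The Limits of Separation}

The next two results concern workers that multiply scalars. The first determines how many stragglers force the factor of $2$.

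\begin{theorem}\label{thm:few}
Let $f(a,b)=ab$, $R\leq n^2$, and $q\geq2R$. A random task of length $R$ satisfies the following with probability at least $1-5R/q$. Every linear code that tolerates $S\geq1$ stragglers has
\[
N-S\geq2R-O\!\left(\frac{R^2}{nS}+\frac{R^{3/2}}{n}+\sqrt R\right),
\]
where the implied constant is absolute. On the other hand, if $q\geq R+S$, every task with a decomposition of length $R$ has a linear code with $R+nS$ workers that tolerates $S$ stragglers.
\end{theorem}

\begin{remark}
Let $R\to\infty$ with $R=o(n^2)$, over sufficiently large fields. With Remark \ref{rem:curve}, the optimal linear threshold is $(1+o(1))R$ when $nS/R\to0$, and it is $(2-o(1))R$ when $nS/R\to\infty$. For example, when $R=n^{3/2}$, slightly more than $\sqrt n$ stragglers already double the threshold.
\end{remark}

The second shows that the condition $R=o(n^d)$ cannot be removed, even if $R$ is replaced by the true rank.

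\begin{theorem}\label{thm:pade}
Let $f$ be the product of $d$ scalars, and let $g$ be uniformly random among all $d$-linear maps $(\bF^n)^d\to\bF^n$. Put
\[
K=n\lceil n^{d-1}/2\rceil+n^{d-1}-1 .
\]
With probability $1-O(n^{2d}/q)$, we have $R_f(g)>n^d/(d+1)-1$, and for every $N$ with $K\leq N\leq q$ there is a linear code with $N$ workers and recovery threshold $K$.
\end{theorem}

\begin{remark}
For these tasks, \eqref{eq:ach} gives a threshold of at least $(\frac{d}{d+1}-o(1))n^d$ with any decomposition, while $K=(\frac12+o(1))n^d$. The code in Theorem \ref{thm:pade} is found by linear algebra and needs no rank decomposition.
\end{remark}

\section{Converse for Straggler Mitigation}\label{sec:conv}

This section proves Theorem \ref{thm:main}. We write
\[
C(x_1;\dots;x_d)=\textstyle\sum_jH(x_j)-H(x_1,\dots,x_d)
\]
for total correlation, and define its conditional version in the same way. The proof passes through the following relaxation of a code for $R$ unrelated products.

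\begin{definition}\label{def:ens}
An \emph{$(R,N,S,\eta)$-ensemble} is a tuple of jointly distributed random vectors $x_j=(u_j,e_j)\in V_j^R\times V_j^N$, $j\in[d]$, with two properties.
\begin{itemize}
\item[(i)] $C(x_1;\dots;x_d)\leq\eta R$, and $H(u_j)\geq(k_j-\eta)R$ for all $j$.
\item[(ii)] Suppose that all $2^d$ tuples in $\prod_j\{x_j^0,x_j^1\}$ lie in the support. If $F(e_1^0-e_1^1,\dots,e_d^0-e_d^1)$ has weight at most $S$, then $F(u_1^0-u_1^1,\dots,u_d^0-u_d^1)=0$.
\end{itemize}
\end{definition}

A linear code for $R$ unrelated products gives an ensemble with $\eta=0$, in which $u_j$ is a uniform input and $e_j$ is its encoding. In a general ensemble, $e_j$ need not be a function of $u_j$.

\subsection{From Codes to Ensembles}

\begin{lemma}\label{lem:lift}
For all $d$, $k$, and $\eta>0$, the following holds for every sufficiently small $\gamma>0$. Let $1/\gamma\leq R\leq\gamma n^d$ and $N\leq dR$. Suppose that, with probability at least $q^{-\gamma nR}$, a random task of length $R$ has a linear code with $N$ workers that tolerates $S$ stragglers. Then an $(R,N,S,\eta)$-ensemble exists.
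\end{lemma}

\begin{proof}
In this proof, $o(\cdot)$ refers to $\gamma\to0$ with $d$ and $k$ fixed. Let $(G_0,\dots,G_d)$ be uniform among the tuples whose task has such a code. By the hypothesis and subadditivity of entropy,
\begin{align}\label{eq:HG}
H(G_j)\geq k_jnR-\gamma nR\qquad(0\leq j\leq d).
\end{align}
Keys can be set to zero, so we may let $(E_1,\dots,E_d)$ be uniform among the keyless codes of this kind for the task. For $j\in[d]$ and $s\in[n]$, let $x_{j,s}\in V_j^R\times V_j^N$ consist of column $s$ of $G_j$ and column $s$ of $E_j$. The joint law of these vectors is invariant under permuting the index $s$, separately for each $j$.

The number $M=k(d+1)R$ bounds the dimension of every $V_j^{R+N}$. Let $t_0=\lceil(2M)^{1/d}\rceil$. Then $t_0\to\infty$, $t_0=o(n)$, and $t_0^{d-1}=o(R)$. Define the fingerprint $\Phi_t=(x_{j,s})_{j\in[d],\,s\leq t}$, whose entropy is at most $dtM$.

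\emph{Step 1: nearly independent columns.} Put $h_t=\sum_jH(x_{j,t+1}\mid\Phi_t)\in[0,dM]$. Exchanging columns $t+1$ and $t+2$ of input $j$ shows that
\[
H(x_{j,t+1}\mid\Phi_t,x_{1,t+1},\dots,x_{j-1,t+1})\geq H(x_{j,t+2}\mid\Phi_{t+1}).
\]
By the chain rule, $C(x_{1,t+1};\dots;x_{d,t+1}\mid\Phi_t)\leq h_t-h_{t+1}$. Fix $t\in[t_0,2t_0)$ with $h_t-h_{t+1}\leq dM/t_0$. Write $\Phi=\Phi_t$ and $x_j=(u_j,e_j)=x_{j,t+1}$. By \eqref{eq:HG},
\begin{align}\label{eq:HGc}
H(G_j\mid\Phi)\geq n\,(k_jR-o(R))\qquad(0\leq j\leq d).
\end{align}
For $j\geq1$, symmetry and subadditivity give $H(G_j\mid\Phi)\leq nH(u_j\mid\Phi)$. Therefore
\begin{align}\label{eq:def}
C(x_1;\dots;x_d\mid\Phi)+\sum_{j=1}^d\big(k_jR-H(u_j\mid\Phi)\big)=o(R).
\end{align}

\emph{Step 2: few undecodable directions.} For $s\in[t+1]^d$, let
\[
\pi_s=F(x_{1,s_1},\dots,x_{d,s_d})\in V_0^R\times V_0^N .
\]
Let $\cH$ be the span of $\{\pi_s:s\in[t]^d\}$, and let
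\[
\cN=\operatorname{span}\{y:(y,z)\in\cH\text{ for some $z$ of weight at most $S$}\}.
\]
Both spaces are functions of $\Phi$. Each decoder $D$ of the code satisfies $Dz=G_0y$ on the generators of $\cH$, hence on all of $\cH$. If $z$ has weight at most $S$, some decoder ignores its support, so $G_0y=0$. Thus $G_0$ vanishes on $\cN$, and $H(G_0\mid\Phi)\leq n(k_0R-\bE\dim\cN)$. Comparing with \eqref{eq:HGc} gives
\begin{align}\label{eq:N}
\bE\dim\cN=o(R).
\end{align}

\emph{Step 3: a short relation.} Among the $(t+1)^d\geq2M$ vectors $\pi_s$, at most $M$ lie outside the span of the others. By symmetry, with probability at least $1/2$, the vector $\pi_{(t+1,\dots,t+1)}=F(x_1,\dots,x_d)$ lies in the span of the others. On this event, choose coefficients $\lambda_s$ with $\lambda_{(t+1,\dots,t+1)}=1$ such that
\[
P:=\sum_{s\in[t+1]^d\setminus[t]^d}\lambda_s\pi_s\ \in\ \cH .
\]
Otherwise, put $\lambda=0$ and $P=0$. There are at most $d(t+1)^{d-1}=o(R)$ coefficients.

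Choose a linear projection $\Pi$ of $V_0^R$ onto $\cN$, as a function of $\Phi$. Let $y_0$ be the image under $\Pi$ of the first component of $P$. By \eqref{eq:N}, $H(\lambda,y_0\mid\Phi)=o(R)$. Conditioning on $(\lambda,y_0)$ increases each of the $d+1$ terms of \eqref{eq:def} by at most this entropy. So \eqref{eq:def} remains true with $\Phi$ replaced by $(\Phi,\lambda,y_0)$. Its left side is an average of nonnegative quantities, and $\lambda\neq0$ with probability at least $1/2$. We can thus fix a value of $(\Phi,\lambda,y_0)$ with $\lambda\neq0$ such that the conditional law of $(x_1,\dots,x_d)$ satisfies (i).

It remains to check (ii) for this law. Now $P$ is a fixed function of $(x_1,\dots,x_d)$. It equals $F(x_1,\dots,x_d)$ plus terms that each omit some $x_j$. Its alternating sum over $\prod_j\{x_j^0,x_j^1\}$ is therefore
\[
(y,z)=F(x_1^0-x_1^1,\dots,x_d^0-x_d^1).
\]
On the support, $P$ lies in $\cH$ and has the constant projection $y_0$. Hence $(y,z)\in\cH$ and $\Pi y=0$. If $z$ has weight at most $S$, then $y\in\cN$, so $y=\Pi y=0$.
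\end{proof}

\subsection{A Converse for Ensembles}

We first need a concentration statement for subspaces. Let $\cJ_p$ be a random subset of $[m]$ that contains each element independently with probability $p$. Distances between sets are Hamming distances.

\begin{lemma}\label{lem:conc}
Let $W$ assign to each $\cJ\subseteq[m]$ a subspace of a fixed space of dimension at most $k$. Let $W^h(\cJ)$ be the sum of the $W(\cJ')$ over all $\cJ'$ within distance $h$ of $\cJ$. Let $p\in[0,1]$, $0<\theta<1/3$, and $h=\lceil k/\theta\rceil\sqrt{m/\theta}$. Then some subspace $\overline W$ satisfies
\[
\Pr\big[W(\cJ_p)\subseteq\overline W\subseteq W^h(\cJ_p)\big]\geq1-3\theta .
\]
\end{lemma}

\begin{proof}
A function of $m$ independent variables that changes by at most $1$ when one variable changes has variance at most $m/4$ \cite[Ch.~3]{blm}. If two families of sets have probability at least $\theta$ each and are at distance $\Delta$, the distance to the first family has variance at least $\theta\Delta^2/2$. Hence $\Delta\leq\rho:=\sqrt{m/\theta}$.

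The numbers $\bE\dim W^{i\rho}(\cJ_p)$ are nondecreasing in $i$ and lie in $[0,k]$. So for some integer $0\leq i<\lceil k/\theta\rceil$, the equality $W^{i\rho}(\cJ_p)=W^{(i+1)\rho}(\cJ_p)$ holds with probability at least $1-\theta$. Call a set \emph{stable} if it satisfies this equality. If stable sets $\cJ,\cJ'$ are within distance $\rho$, then
\[
W^{i\rho}(\cJ)\subseteq W^{(i+1)\rho}(\cJ')=W^{i\rho}(\cJ'),
\]
and equality follows by symmetry.

Divide the stable sets into classes according to the value of $W^{i\rho}$. Different classes are at distance greater than $\rho$. List the classes, and take the first one at which the cumulative probability reaches $\theta$. The earlier classes have total probability less than $\theta$. By the first paragraph, so do the later ones. The chosen class thus has probability at least $1-3\theta$, and its value of $W^{i\rho}$ serves as $\overline W$.
\end{proof}

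\begin{lemma}\label{lem:ens}
For all $d$, $k$, and $0<\epsilon\leq1$, there is an $\eta>0$ with the following property. If $f$ is balanced and $q,R\geq1/\eta$, then every $(R,N,\lfloor\epsilon R\rfloor,\eta)$-ensemble has $N>(d-\epsilon)R$.
\end{lemma}

\begin{proof}
We may assume that $N\leq dR$. Set
\[
\kappa=\lceil2d^2/\epsilon\rceil,\qquad\theta=\frac{\epsilon}{12k\kappa^2},\qquad\zeta=\frac{\epsilon}{8\kappa^2}.
\]
Choose $m$ so large that $h=\lceil k/\theta\rceil\sqrt{m/\theta}$ satisfies $2d^2h\leq\epsilon m$. Then choose a large integer $\ell$, and finally a small $\eta\leq1/m$, so that $\eta'=(\ell(2^m+1))^d\eta$ satisfies
\begin{align}\label{eq:const}
d(\eta+\eta')+d\,2^m\big(\eta'+k^2/\ell+\log_q2\big)\leq\zeta\qquad\text{for all }q\geq1/\eta .
\end{align}
Split the $N$ workers into $m$ groups, each of size at most $2dR/m$. Any $dh$ groups contain at most $\epsilon R$ workers. For $\cJ\subseteq[m]$, write $e|_{\cJ}$ for the restriction of $e$ to the groups in $\cJ$.

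\emph{Step 1: resampling.} For $j=1,\dots,d$ in turn, we replace $x_j$ by a collection $X_j$ of random vectors. At stage $j$, let $Y=(X_1,\dots,X_{j-1},x_{j+1},\dots,x_d)$. The collection $X_j$ consists of $\ell$ clusters, which are independent and identically distributed given $Y$. Cluster $i$ has a \emph{root} $x_j^i=(u_j^i,e_j^i)$, drawn from the law of $x_j$ given $Y$. For each $\cJ\subseteq[m]$ it also has a \emph{copy} $x_j^{i,\cJ}$, drawn with fresh randomness from the law of $x_j$ given $Y$ and $e_j|_{\cJ}=e_j^i|_{\cJ}$.

Each vector of $X_j$ has the same joint law with $Y$ as $x_j$ had. By induction, at the end every choice of one vector from each $X_j$ has the law of the original ensemble. Later stages do not change the law of $X_j$.

List the vectors of $X_j$ cluster by cluster, with each root before its copies. Let $v$ be one of them, and let $B$ be the list of its predecessors. Let $\phi$ be constant if $v$ is a root, and let $\phi=e_j^i|_{\cJ}$ if $v=x_j^{i,\cJ}$. Then $\phi$ is a function of $v$ and also of $B$, and $v$ is independent of $B$ given $(Y,\phi)$. Hence
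\begin{align}\label{eq:copy}
I(v;Y,B\mid\phi)=I(v;Y\mid\phi)\leq I(x_j;Y).
\end{align}
In particular $I(v;Y\mid B)\leq I(x_j;Y)$, so $I(X_j;Y)\leq\ell(2^m+1)\,I(x_j;Y)$. The total correlation before stage $j$ is that of the $d-1$ components of $Y$, plus $I(x_j;Y)$. Each stage therefore multiplies it by at most $\ell(2^m+1)$. It follows that the right side of \eqref{eq:copy} is always at most $\eta'R$.

\emph{Step 2: what a set of groups leaves undetermined.} Let $\Omega_j$ denote the first $\ell-1$ clusters of $X_j$. For $r\in[R]$ and $\cJ\subseteq[m]$, define
\[
W_{j,r}(\cJ)=\operatorname{span}\big\{(u_j^i-u_j^{i,\cJ})_r:i<\ell\big\}\subseteq V_j,\qquad W_j(\cJ)=\bigoplus_{r}W_{j,r}(\cJ).
\]
These spaces are functions of $\Omega_j$. The difference $e_j^i-e_j^{i,\cJ}$ vanishes on the groups in $\cJ$. So property (ii) and multilinearity show that, with probability one,
\begin{align}\label{eq:van}
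f=0\ \text{ on }\ \textstyle\prod_jW_{j,r}(\cJ_j)\quad\text{for all $r$, whenever $\bigcup_j\cJ_j$ misses at most $dh$ groups.}
\end{align}

Fix $j$ and $\cJ$. Write $x=(u,e)$ for the last root of $X_j$, and $x'=(u',e')$ for its copy indexed by $\cJ$. By \eqref{eq:copy},
\[
H(u\mid\Omega_j)\geq(k_j-\eta-\eta')R,\qquad I(x;x'\mid e|_{\cJ},\Omega_j)\leq\eta'R .
\]
Call $r$ exceptional if $(u-u')_r\notin W_{j,r}(\cJ)$. The clusters are exchangeable, and at most $k$ of any $\ell$ vectors in $V_j$ lie outside the span of the others. So each $r$ is exceptional with probability at most $k/\ell$. Given $x'$ and $\Omega_j$, the residue $u\bmod W_j(\cJ)$ is determined by the set of exceptional positions and the values of $u$ there. Therefore
\[
H\big(u\bmod W_j(\cJ)\ \big|\ e|_{\cJ},\Omega_j\big)\leq\big(\eta'+\log_q2+k^2/\ell\big)R .
\]

Sum these bounds and the deficits $k_jR-H(u\mid\Omega_j)$ over all $j$ and $\cJ$, counting each deficit once. By \eqref{eq:const}, the total is at most $\zeta R$. Each term is an average, over the values of one $\Omega_j$, of a nonnegative quantity. We can thus fix a value $(\omega_1,\dots,\omega_d)$ in the support of $(\Omega_1,\dots,\Omega_d)$ at which the total is at most $\zeta R$. From now on, $(u_j,e_j)$ has the law of the last root of $X_j$ given $\Omega_j=\omega_j$; no joint law over different $j$ is needed. The subspaces are now deterministic and satisfy \eqref{eq:van}, and
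\begin{align}\label{eq:det}
H(u_j)\geq(k_j-\zeta)R,\qquad H\big(u_j\bmod W_j(\cJ)\ \big|\ e_j|_{\cJ}\big)\leq\zeta R\qquad\text{for all }j,\cJ .
\end{align}

\emph{Step 3: only the number of groups matters.} For $\tau\in[\kappa]$, apply Lemma \ref{lem:conc} to $W_{j,r}$ with $p=\tau/\kappa$. Call the resulting subspace $\overline W_{j,r,\tau}$, and put $\overline W_{j,\tau}=\bigoplus_r\overline W_{j,r,\tau}$. We claim that
\begin{align}\label{eq:van2}
f=0\ \text{ on }\ \textstyle\prod_j\overline W_{j,r,\tau_j}\quad\text{whenever }\tau_1+\dots+\tau_d\geq\kappa .
\end{align}
To see this, cover $[\kappa]$ by $d$ sets of sizes $\tau_1,\dots,\tau_d$. Give each group an independent uniform label in $[\kappa]$, and let $\cJ_j$ consist of the groups whose label lies in the $j$th set. Then $\cJ_j$ is distributed as $\cJ_{\tau_j/\kappa}$, and $\bigcup_j\cJ_j=[m]$. Since $3d\theta<1$, some outcome has $\overline W_{j,r,\tau_j}\subseteq W_{j,r}^h(\cJ_j)$ for all $j$. Sets within distance $h$ of $\cJ_1,\dots,\cJ_d$ together miss at most $dh$ groups. So \eqref{eq:van} and multilinearity give \eqref{eq:van2}.

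The residue $u_j\bmod\overline W_{j,\tau}$ is determined by $u_j\bmod W_j(\cJ)$ and by the values of $u_j$ at the positions $r$ where $W_{j,r}(\cJ)\not\subseteq\overline W_{j,r,\tau}$. Let $\bE_\tau$ denote the average over $\cJ$ distributed as $\cJ_{\tau/\kappa}$. Then \eqref{eq:det} gives
\begin{align}\label{eq:det2}
\bE_\tau\,H\big(u_j\bmod\overline W_{j,\tau}\ \big|\ e_j|_{\cJ}\big)\leq(\zeta+3\theta k)R .
\end{align}

\emph{Step 4: the cost of early recovery.} Let $U_{j,r,0}=V_j$ and $U_{j,r,\tau}=U_{j,r,\tau-1}\cap\overline W_{j,r,\tau}$, and put
\[
c_{j,\tau}=\sum_{r}\dim\big(U_{j,r,\tau-1}/U_{j,r,\tau}\big).
\]
Fix $j$, and let $\bar u_\tau=u_j\bmod\bigoplus_rU_{j,r,\tau}$. By the first part of \eqref{eq:det}, $H(\bar u_\tau\mid\bar u_{\tau-1})\geq c_{j,\tau}-\zeta R$. For a random variable $Y$, define
\[
a_\tau(Y)=\frac\kappa\tau\,\bE_\tau\,H(e_j|_{\cJ}\mid Y).
\]
Shearer's inequality \cite{shearer} states that keeping each variable of a tuple with probability $p$ retains, on average, at least a fraction $p$ of its entropy. Hence $a_\tau(Y)$ is nonincreasing in $\tau$. Also $a_1(\bar u_0)\leq k_jN$.

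The variable $\bar u_\tau$ is equivalent to the pair $(\bar u_{\tau-1},\,u_j\bmod\overline W_{j,\tau})$. So \eqref{eq:det2} gives
\[
a_\tau(\bar u_{\tau-1})-a_\tau(\bar u_\tau)=\frac\kappa\tau\,\bE_\tau\,I(e_j|_{\cJ};\bar u_\tau\mid\bar u_{\tau-1})\geq\frac\kappa\tau\big(c_{j,\tau}-(2\zeta+3\theta k)R\big).
\]
Sum over $\tau$, using $a_\tau(\bar u_\tau)\geq a_{\tau+1}(\bar u_\tau)$ for $\tau<\kappa$. Since $\kappa^2(2\zeta+3\theta k)=\epsilon/2$, we obtain
\begin{align}\label{eq:cost}
k_jN\geq\sum_{\tau=1}^\kappa\frac\kappa\tau\,c_{j,\tau}-\frac\epsilon2R .
\end{align}

\emph{Step 5: using balance.} Fix $r$. For each $j$, choose a basis of $V_j$ that contains a basis of every $U_{j,r,\tau}$. A basis element in $U_{j,r,\tau-1}\setminus U_{j,r,\tau}$ gets level $\tau$ and weight $\kappa/\tau$. One in $U_{j,r,\kappa}$ gets level $\kappa+1$ and weight $0$.

Suppose that $f(b_1,\dots,b_d)\neq0$, where $b_j$ has level $\tau_j$. If some $\tau_j=1$, the total weight is at least $\kappa\geq d^2$. Otherwise $b_j\in\overline W_{j,r,\tau_j-1}$ for all $j$, and \eqref{eq:van2} gives $\sum_j(\tau_j-1)<\kappa$. Then no level equals $\kappa+1$, and the Cauchy--Schwarz inequality gives $\sum_j\kappa/\tau_j\geq d^2\kappa/(\kappa+d)$. So the total weight is at least $d^2\kappa/(\kappa+d)$ in both cases.

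Apply \eqref{eq:bal} to the rescaled weights and sum over $r$:
\[
\sum_{j=1}^d\frac1{k_j}\sum_{\tau=1}^\kappa\frac\kappa\tau\,c_{j,\tau}\geq\frac{d^2\kappa}{\kappa+d}\,R .
\]
Dividing \eqref{eq:cost} by $k_j$ and averaging over $j$ now yields
\[
N\geq\Big(d-\frac{d^2}{\kappa+d}-\frac\epsilon2\Big)R>(d-\epsilon)R .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose that a task has a code with $S\geq\epsilon R$ and $N-S<(d-\epsilon)R$. Delete $S-\lfloor\epsilon R/2\rfloor$ workers, and then add workers with zero inputs. This gives a code with $\lfloor(d-\epsilon/2)R\rfloor$ workers that tolerates $\lfloor\epsilon R/2\rfloor$ stragglers. Take $\eta$ from Lemma \ref{lem:ens} for $\epsilon/2$, and take $\gamma\leq\eta$ from Lemma \ref{lem:lift}. If such codes existed with probability at least $q^{-\gamma nR}$, Lemma \ref{lem:lift} would give an ensemble that Lemma \ref{lem:ens} rules out. This proves Theorem \ref{thm:main}.

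\section{Converses for Secure, Private, and Batch Computation}\label{sec:sec}

We prove Theorem \ref{thm:sec} by reducing each setting to straggler mitigation. We work on the event of Theorem \ref{thm:main}, on which $g\neq0$.

\emph{Security with stragglers.} Suppose that $T_j\geq1$, and pick a worker $i$. By \eqref{eq:sec}, there is a linear map $\psi:\bF^n\to\cZ_j$ such that $E_j-\psi$ vanishes in position $i$. Replace $E_j$ by $E_j-\psi$, and replace $\cZ_j$ by its subspace of lists that vanish in position $i$. All decoders remain correct. Worker $i$ now returns zero and can be deleted. Applying \eqref{eq:sec} to sets that contain $i$ shows that the new code has security level $T_j-1$ for input $j$. The other levels and $S$ are unchanged. Since $g\neq0$, repeating this step never exhausts the workers. We end with a code that has $N-\sum_jT_j$ workers and tolerates $S$ stragglers. Theorem \ref{thm:main} gives (a).

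\emph{Security without stragglers.} For (b), suppose that $T_1\geq\epsilon R$; the other inputs are treated in the same way. Reduce $T_2,\dots,T_d$ to zero as above, and delete $S$ more workers. Let $N'=N-S-\sum_{j\geq2}T_j$ be the number that remain, and let $D$ be their decoder. By \eqref{eq:sec}, for each set $\cT$ of at most $T_1$ workers there is an encoder $E_1^{\cT}$ that vanishes on $\cT$ and satisfies
\[
g(A_1,\dots,A_d)=D\,F(E_1^{\cT}A_1,E_2A_2,\dots,E_dA_d).
\]
We now exchange the roles of the first input and the output. Define $f'$ by
\[
\langle v_1,f'(v_0,v_2,\dots,v_d)\rangle=\langle v_0,f(v_1,\dots,v_d)\rangle,
\]
and define $F'$ and $g'$ in the same way. Then
\begin{align*}
g'(A_0,A_2,\dots,A_d)&=G_1^\intercal\,F'(G_0^\intercal A_0,G_2A_2,\dots,G_dA_d)\\
&=(E_1^{\cT})^\intercal\,F'(D^\intercal A_0,E_2A_2,\dots,E_dA_d).
\end{align*}
The first line shows that $g'$ is a random task of length $R$ for $f'$. The second is a code for it with $N'$ workers that tolerates $T_1$ stragglers. By cyclicity of the trace, $f'$ is again a product of matrices, up to transposition and reordering. So Lemma \ref{lem:mat} and Theorem \ref{thm:main} give $N'-T_1\geq(d-\epsilon)R$. A union bound over $g$ and its $d$ exchanged versions proves (b).

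\emph{Privacy.} Fix a request and a possible value of the queries. Set the keys and all unrequested inputs to zero. What remains is a linear code for $g$ with the same $N$ and $S$, which proves (c).

\emph{Batches.} Choose $L$ disjoint blocks of $n'=\lfloor n/L\rfloor$ coordinates in $[n]$. Given $A_1',\dots,A_d'\in\bF^{n'}$, let the $l$th evaluation of $g$ receive these vectors in block $l$ and zeros elsewhere. Take block $l$ of its output, and sum over $l$. Different values of $l$ use disjoint entries of $G_0,\dots,G_d$, so this sum is a random task of length $LR$ and dimension $n'$. A code for the batch restricts to a code for this task with the same $N$ and $S$. By \eqref{eq:sec}, it also keeps its security levels. Applying (a)--(c) to it completes the proof.

\section{Converse and Achievability Scheme for Few Stragglers}\label{sec:few}

This section proves Theorem \ref{thm:few}. We write $\circ$ for the entrywise product of vectors.

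For achievability, extend the $R$ products in \eqref{eq:dec} by a systematic MDS code with $S$ parity symbols. Each parity symbol is a bilinear form on $\bF^n\times\bF^n$, so $n$ workers can compute it. Any $S$ stragglers erase at most $S$ symbols, and the master recovers all $R$ products. This uses $R+nS$ workers.

For the converse, we count the tasks that have short codes.

\begin{lemma}\label{lem:count}
Let $s\geq1$ and $N\leq q$. At most $q^{\Gamma}$ bilinear maps $\bF^n\times\bF^n\to\bF^c$ have a linear code with at most $N$ workers that tolerates $s$ stragglers, where
\[
\Gamma=(c+2s+N/s)N+n(N+2s+1).
\]
\end{lemma}

\begin{proof}
We may assume that the code is keyless and has exactly $N$ workers. We may also assume that $N\geq s$, since otherwise the map is zero. Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ in $\bF^N$ be the columns of the encoders, and let $w_1,\dots,w_c$ be the rows of one decoder. The coefficients of the map are $\langle w_l,a_i\circ b_j\rangle$. Let $Z$ be the space of vectors orthogonal to every $a_i\circ b_j$. Corresponding rows of two decoders differ by an element of $Z$. Hence $w_l|_{\cI}\in Z|_{\cI}$ whenever $|\cI|\leq s$.

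For a fixed set $\cI$ of size $s$, the restrictions of $2s$ random vectors of $Z$ fail to span $Z|_{\cI}$ with probability less than $q^{-s}$. There are at most $q^s$ such sets. So some $Z'\subseteq Z$, spanned by $2s$ vectors, has $Z'|_{\cI}=Z|_{\cI}$ for all $|\cI|\leq s$. We claim that, for a set $\cI$ of any size,
\begin{align}\label{eq:corr}
\dim Z'|_{\cI}<s\quad\Longrightarrow\quad w_l|_{\cI}\in Z'|_{\cI}\ \text{ for all } l .
\end{align}
Indeed, let $\cI_0\subseteq\cI$ be an information set of $Z'|_{\cI}$, and choose $z\in Z'$ that agrees with $w_l$ on $\cI_0$. For any $i\in\cI$, some $z'\in Z'$ agrees with $w_l$ on $\cI_0\cup\{i\}$. Since $z$ and $z'$ agree on $\cI_0$, they agree on $\cI$. Thus $z$ agrees with $w_l$ at $i$.

Start with $Q=\{0\}$. As long as some column $b_j$ has $\dim(Q+Z'\circ b_j)\geq\dim Q+s$, select it and replace $Q$ by $Q+Z'\circ b_j$. At most $N/s$ columns are selected, and every $a_i$ lies in $Q^\perp$.

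For an unselected column $b_j$, the space $\{z\in Z':z\circ b_j\in Q\}$ has codimension less than $s$ in $Z'$. Its common zero set $\cI_j$ therefore satisfies $\dim Z'|_{\cI_j}<s$. Since $q\geq N$, this space contains a vector $z_j$ whose zero set is exactly $\cI_j$. The pair $(z_j,z_j\circ b_j)\in Z'\times Q$ determines $\cI_j$, and determines $b_j$ outside $\cI_j$. By \eqref{eq:corr}, subtracting an element of $Z'$ from $w_l$ makes it vanish on $\cI_j$, and this does not change $\langle w_l,a_i\circ b_j\rangle$.

The map is thus determined by the following data:
\begin{itemize}
\item the rows $w_l$, the generators of $Z'$, and the selected columns with their indices, which take at most $(c+2s+N/s)N+n$ field symbols and determine $Q$;
\item the columns $a_i$, which take $N-\dim Q$ symbols each;
\item the pairs $(z_j,z_j\circ b_j)$, which take at most $2s+\dim Q$ symbols each.
\end{itemize}
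The total is at most $\Gamma$.
\end{proof}

Let $c=\lceil\sqrt R\rceil\leq n$, and let $\hat g$ consist of the first $c$ outputs of the random task. Consider the $c^2$ entrywise products of the first $c$ rows of $G_0$ with the first $c$ columns of $G_1$. They span $\bF^R$ except with probability $2R/q$. This follows from the Schwartz--Zippel lemma, because some $R$-by-$R$ minor is a nonzero polynomial of degree $2R$. The same holds for $G_2$.

Condition on these rows and columns, and suppose that both spanning properties hold. Then $\hat g$ determines all remaining columns of $G_1$ and $G_2$. So each value of $\hat g$ has conditional probability at most $q^{-2(n-c)R}$.

For each $s\in[c]$, apply Lemma \ref{lem:count} to the largest $N\leq2R$ with $\Gamma\leq2(n-c)R-1$, if there is one. A code with these parameters exists with conditional probability at most $1/q$. Hence, except with total probability $(4R+c)/q\leq5R/q$, every code that tolerates $s\in[c]$ stragglers has $N>2R$ or $\Gamma>2(n-c)R-1$. In both cases,
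\[
N\geq2R-O\!\left(\frac{R^2}{ns}+\frac{cR}{n}+c\right).
\]
Given a code that tolerates $S$ stragglers, put $s=\min\{S,c\}$ and delete $S-s$ workers. Since $R/s\leq R/S+c$, the bound in Theorem \ref{thm:few} follows.

\section{Achievability Scheme for Uniformly Random Maps}\label{sec:pade}

This section proves Theorem \ref{thm:pade}. There are $q^{n^{d+1}}$ maps, and at most $q^{(d+1)nR}$ of them have rank at most $R$. So the bound on $R_f(g)$ fails with probability at most $q^{-(d+1)n}$.

The code uses the block Hankel realization of Ho and Kalman \cite{hokalman}. Encode input $j\geq2$ by the polynomial
\[
\alpha_j(y)=\sum_{s=0}^{n-1}A_{j,s}\,y^{sn^{j-2}} .
\]
The coefficients $\beta_i$ of $\beta=\alpha_2\cdots\alpha_d$ are the $n^{d-1}$ monomials in these inputs. Hence
\[
g(A_1,\dots,A_d)=\sum_{i<n^{d-1}}\beta_i\,M_iA_1,
\]
where the $M_i$ are independent uniform $n$-by-$n$ matrices. Let $h=\lceil n^{d-1}/2\rceil$, and draw one more matrix if $n^{d-1}$ is odd. Form the block matrices $H_0=(M_{a+b})$ and $H_1=(M_{a+b+1})$, where $0\leq a,b<h$.

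With probability $1-O(n^{2d}/q)$, the polynomial $\det(yH_0-H_1)$ has degree $nh$ and no repeated root. Indeed, its leading coefficient and discriminant are polynomials of degree $O(n^{2d})$ in the entries of the $M_i$. By the Schwartz--Zippel lemma, it suffices to show that they are not identically zero. Take distinct elements $\lambda_{s,l}$, for $s\in[n]$ and $l\in[h]$, in the algebraic closure of $\bF$. Let $M_i$ be diagonal with $s$th entry $\sum_l\lambda_{s,l}^i$. Vandermonde matrices then transform $yH_0-H_1$ into $\operatorname{diag}(y-\lambda_{s,l})$, which has the required property.

Assume that this event holds, and put $\Lambda=H_0^{-1}H_1$. Let $J_a$ be block column $a$ of the identity matrix of size $nh$. For $a<h-1$, the Hankel structure gives
\[
\Lambda J_a=J_{a+1},\qquad J_a^\intercal H_0\Lambda=J_{a+1}^\intercal H_0 .
\]
Together with $J_{h-1}^\intercal H_0\Lambda J_{h-1}=M_{2h-1}$, these identities imply $J_0^\intercal H_0\Lambda^iJ_0=M_i$ for all $i<2h$.

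The characteristic polynomial of $\Lambda$ has no repeated root, so $\Lambda$ has a cyclic vector $v$ over $\bF$. Encode $A_1$ by the unique polynomial $\alpha_1$ of degree less than $nh$ with $\alpha_1(\Lambda)v=J_0A_1$. It depends linearly on $A_1$, and
\[
g(A_1,\dots,A_d)=J_0^\intercal H_0\,\beta(\Lambda)\,\alpha_1(\Lambda)\,v .
\]
So $g$ is a linear function of the polynomial $\alpha_1\alpha_2\cdots\alpha_d$, whose degree is at most $nh+n^{d-1}-2=K-1$. Give worker $i$ the values $\alpha_1(y_i),\dots,\alpha_d(y_i)$, where $y_1,\dots,y_N\in\bF$ are distinct. Any $K$ results determine this polynomial by interpolation, which proves the theorem.

\section{Conclusion and Future Directions}

For random $d$-linear tasks of growing length $R=o(n^d)$, with a fixed balanced worker function, a large field, and $\Omega(R)$ stragglers, decomposing first and coding second is asymptotically optimal among linear codes with separate encoders. The same holds with security, with private requests for bilinear tasks, and for batches with $L^{d+1}R=o(n^d)$. For these tasks, the upper bounds of \cite{ent,source} are the right ones.

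Several questions remain. The proof relies on the randomness of the task, so it does not decide whether the factor of $2$ is needed for square matrix multiplication. For uniformly random maps, we do not know whether the threshold $(\frac12+o(1))n^d$ of Theorem \ref{thm:pade} is optimal. Our converses also do not cover encoders that mix different inputs, or nonlinear codes of low complexity, which are part of the question raised in \cite{source}.

\end{document}
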